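\documentclass[aps,prl,onecolumn]{revtex4-2}
\usepackage{amsmath,amssymb}
\newcommand{\D}{\mathcal D}
\newcommand{\E}{\mathcal E}
\newcommand{\Lc}{\mathcal L}
\newcommand{\Oc}{\mathcal O}
\begin{document}

\title{Generalized Gibbs States and the Calogero-Sutherland Model:\\ The Limits of the Current-Density Mapping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how far the equal-time current-density mapping of the Calogero-Sutherland model extends beyond the ground state. For every coupling $\lambda>0$, rational or not, we construct generalized Gibbs states of extensive entropy in which the mapping holds exactly at all orders. They arise on tracing out a second gas of coupling $1/\lambda$. We then show that this family is complete for the local form of the mapping, which removes one current from an arbitrary product of currents and densities located elsewhere. For $N\ge3$ particles on a ring, every stationary, translation-invariant state with an analytic kernel that obeys the local form is a linear combination of our states. In particular, no thermal state obeys it.
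\end{abstract}

\maketitle

An integrable gas has many stationary states besides the thermal ones. Since all of its quasimomenta are conserved, each can be given its own statistical weight, and the resulting generalized Gibbs states are the natural candidates for the outcome of relaxation~\cite{Rigol}. Their thermodynamics is usually accessible. Their correlation functions at finite distance are much harder to obtain, and exact relations among them are scarce.

The Calogero-Sutherland model (CSM)~\cite{CS} is a good place to look for such relations. We take $N$ particles on a ring of length $2\pi$ and set $\hbar=2m=1$, so that
\begin{equation}
H=\sum_i p_i^2+\frac{\lambda(\lambda-1)}{2}\sum_{i<k}\frac1{\sin^2(x_{ik}/2)}-E_0 ,\qquad \lambda>0 ,
\end{equation}
where $x_{ik}=x_i-x_k$. The normalized ground state $\psi_0\propto\prod_{i<k}|\sin(x_{ik}/2)|^\lambda$ has energy zero. We use symmetric wave functions; passing to fermions only multiplies them by a sign. The eigenstates $|n\rangle\propto\psi_0P_n$ are labeled by integers $n_1\ge\dots\ge n_N$, and $P_n$ is the monic Jack polynomial in $z_i=e^{ix_i}$~\cite{Macdonald,Forrester}. It consists of the symmetrized monomial $z^n$ and of terms lower in the dominance order, and it is orthogonal to all such lower symmetrized monomials for the weight $\psi_0^2$. The quasimomenta, the energy and the total momentum are
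\begin{equation}
k_i=n_i+\frac\lambda2(N+1-2i),\qquad
E_n=\sum_i n_i^2+\lambda\sum_{i<k}(n_i-n_k),\qquad \Pi_n=\sum_i n_i .
\label{spectrum}
\end{equation}
By a generalized Gibbs state we mean a mixture of the $|n\rangle$ with weights of the product form $\prod_iF_i(n_i)$. The thermal weights $e^{-E_n/T}$ are of this form.

Taniguchi, Shastry and Altshuler~\cite{TSA} found that the density $\rho(r)=\sum_i\delta(r-x_i)$ and the current $j(r)=\sum_i\{p_i,\delta(r-x_i)\}$ obey, in the ground state and at distinct points,
\begin{equation}
\langle j(r_1)\cdots j(r_l)\rangle=\Big[\sum_{\rm pairings}\ \prod_{(a,b)}M(r_a-r_b)\Big]\langle\rho(r_1)\cdots\rho(r_l)\rangle ,
\qquad M(r)=-\frac{\lambda}{2\sin^2(r/2)} .
\label{TSA}
\end{equation}
Their proof uses first-order operators that annihilate $\psi_0$, a structure also familiar from nonrelativistic current algebra~\cite{GGPS}. A great deal is known about the density correlators of the ground state, both at rational coupling~\cite{Ha} and, more recently, at arbitrary coupling~\cite{recent}. We know of no extension of Eq.~(\ref{TSA}) to other stationary states of the interacting model. As the annihilation property singles out $\psi_0$, one might expect that there is none. We will see that there is, and we will determine its extent.

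Let us first say precisely what is to be extended. We write the kernel of a density matrix as
\begin{equation}
\varrho(x,y)=\psi_0(x)\,\psi_0(y)\,R(x,y),
\end{equation}
and call the state \emph{regular} if $R$ is real analytic on the torus $\mathbb T^{2N}$. This is a mild condition. A trigonometric polynomial $F$ of degree at most $d$ in each variable satisfies
\begin{equation}
\sup|F|\le C(1+d)^C\|F\| ,
\label{sup}
\end{equation}
where the norm has weight $\psi_0^2$ and $C$ denotes constants that depend on $\lambda$ and the number of variables. Indeed, by Bernstein's inequality $|F|$ exceeds half its maximum on a cube of side comparable to $1/(1+d)$. Since $P_n$ has degree at most $\sqrt{E_n}$, every state with ${\rm Tr}\,\varrho\,e^{\epsilon\sqrt H}<\infty$ for some $\epsilon>0$ is regular. This includes all thermal states.

Put $\gamma(r)=\frac\lambda2\cot\frac r2$, so that $M=2\gamma'$ and $\partial_i\log\psi_0=\sum_{k\ne i}\gamma(x_{ik})$. Let $\rho[f]$ and $j[f]$ be the operators smeared with a smooth function $f$. They preserve the space of smooth symmetric functions times $\psi_0$, so their products have averages in every regular state. We say that a state obeys the \emph{local mapping} if
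\begin{equation}
\langle j(r)\,\Oc\rangle=i\,\langle\rho(r)\,[\Phi_r,\Oc]\rangle ,\qquad \Phi_r=\int\gamma(r-r')\rho(r')\,dr' ,
\label{local}
\end{equation}
for every $r$ and every finite product $\Oc$ of operators $\rho[f]$, $j[f]$ whose test functions vanish near $r$. The pole of $\gamma$ is smoothed out, which does not affect the commutator. Because $i[\Phi_r,j(r')]=M(r-r')\rho(r')$, Eq.~(\ref{local}) instructs us to pair $j(r)$ with each current of $\Oc$ in turn. Iteration gives Eq.~(\ref{TSA}) and its analogs for mixed products of currents and densities. The local mapping is stronger than these formulas in that the factors of $\Oc$ may overlap one another.

The new states are obtained as follows. For $\nu=0,1,2,\dots$, let $\zeta_1,\dots,\zeta_{2\nu}$ be random points on the ring with probability density proportional to $\prod_{a<b}|\sin\frac12(\zeta_a-\zeta_b)|^{2/\lambda}$. With $t=(t_1,\dots,t_{2N})=(x,y)$, define
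\begin{equation}
R_\nu(t)=\Big\langle\prod_{i=1}^{2N}\prod_{a=1}^{2\nu}2\sin\frac{t_i-\zeta_a}2\Big\rangle_\zeta ,
\qquad \varrho_\nu(x,y)\propto\psi_0(x)\psi_0(y)R_\nu(x,y).
\label{state}
\end{equation}
This is a density matrix, being a mixture of the real wave functions $\psi_0\prod_{i,a}\sin\frac12(x_i-\zeta_a)$. Equivalently, it is the reduced state of one species in a two-species Jastrow function of the type studied in Ref.~\cite{Sen}. The ground state is $\varrho_0$. Our two main results are the following.

\medskip\noindent
\textbf{(I)} \emph{For all $\lambda>0$, $N\ge2$ and $\nu\ge0$, the state $\varrho_\nu$ obeys the local mapping, and hence Eq.~(\ref{TSA}) for every $l$. It is the generalized Gibbs state
\begin{equation}
\varrho_\nu\propto\sum_n\prod_{i=1}^Nf_K(k_i)\,|n\rangle\langle n| ,\qquad
f_K(k)=\frac{\Gamma(K+k+\lambda)\,\Gamma(K-k+\lambda)}{\Gamma(K+k+1)\,\Gamma(K-k+1)} ,
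\label{GGE}
\end{equation}
where $K=\nu+\frac\lambda2(N-1)$ and $f_K(k)=0$ for $|k|>K$. If $N\to\infty$ and $\nu/N$ has a finite positive limit, its entropy per particle stays bounded away from zero.}

\medskip\noindent
\textbf{(II)} \emph{Let $\lambda>0$ and $N\ge3$, and let $\varrho$ be a regular state that commutes with $H$ and with the total momentum. Then $\varrho$ obeys the local mapping if and only if
\begin{equation}
R=\sum_{\nu\ge0}c_\nu R_\nu
\label{span}
\end{equation}
with real, exponentially decaying coefficients. Among regular generalized Gibbs states, only the $\varrho_\nu$ obey it. In particular, it fails at every temperature $T>0$.}

\medskip
In (II) we do not assume that $\varrho$ commutes with the higher conserved charges; this is part of the conclusion. For $\lambda=1$ the weight $f_K$ is flat, and $\varrho_\nu$ is a sea of $N+2\nu$ free fermions from which $2\nu$ have been removed at random. For other couplings the weight is proportional to $(K^2-k^2)^{\lambda-1}$ when $K\pm k$ are large. On a ring of length $L\propto N$ the physical quasimomenta $2\pi k_i/L$ stay bounded in the limit of (I), so the energy per particle is finite.

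Both results rest on a reformulation of the mapping. We claim that a regular state obeys Eq.~(\ref{local}) if and only if
\begin{equation}
\Xi\equiv(\partial_{x_1}-\partial_{y_1})R\,\big|_{x_1=y_1}=0
\label{Neumann}
\end{equation}
for all values of the remaining variables. When $x_1$ is near $r$, the operator $\Oc$ acts as the corresponding operator $\Oc'$ on $x_2,\dots,x_N$. Therefore
\[
\langle j(r)\Oc\rangle=-iN\int\big[\Oc'(\partial_{x_1}-\partial_{y_1})\varrho\big]_{y=x,\ x_1=r}\,dx_2\cdots dx_N .
\]
Acting on $\psi_0(x)\psi_0(y)$, the derivatives produce the factor $\sum_{k\ge2}[\gamma(r-x_k)-\gamma(r-y_k)]$. This term is the right-hand side of Eq.~(\ref{local}). The difference of the two sides is thus
\begin{equation}
-iN\int\big[\Oc'\,\psi_0(x)\psi_0(y)\,\Xi\big]_{y=x,\ x_1=r}\,dx_2\cdots dx_N ,
\label{defect}
\end{equation}
and Eq.~(\ref{Neumann}) is sufficient. For the converse, choose $N-1$ disjoint arcs away from $r$ and take $\Oc=\prod_{k=2}^N\rho[g_k]\,j[u_k]^{\alpha_k}$. Here $u_k$ is supported in the $k$th arc and equals one near the support of $g_k$. Only configurations with one particle in each arc contribute, and there $j[u_k]$ acts as $-2i\partial_{x_k}$. As the $g_k$ and $\alpha_k$ are arbitrary, the vanishing of (\ref{defect}) makes all derivatives of $\Xi$ in $x_2,\dots,x_N$ vanish at $x=y$. Analyticity gives $\Xi=0$.

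We now prove (I). The function $R_\nu$ is symmetric in all $2N$ variables, so it satisfies Eq.~(\ref{Neumann}). To see that $\varrho_\nu$ is stationary we expand in Jack polynomials, a method used for another two-component log-gas in Ref.~\cite{FLS}. Let $\kappa$ be a partition with conjugate $\kappa'$, and let $\tilde P$ denote the Jack polynomials of coupling $1/\lambda$. We need the dual Cauchy identity and the norm formula [Ref.~\cite{Macdonald}, Eqs.~VI(5.4), (10.16) and (10.37)],
\begin{equation}
\prod_{i,a}(1+z_iu_a)=\sum_\kappa P_\kappa(z)\tilde P_{\kappa'}(u),\qquad
\|P_\kappa\|^2=h_\kappa(\lambda)\prod_{(i,l)\in\kappa}\frac{\lambda N+c}{\lambda N+c+1-\lambda}.
\label{Jack}
\end{equation}
Here $c=l-1-\lambda(i-1)$ for the box in row $i$ and column $l$, and $h_\kappa$ is a ratio of hook products that obeys $h_\kappa(\lambda)h_{\kappa'}(1/\lambda)=1$.

With $u_a=-e^{-i\zeta_a}$, the product $\prod_{i,a}2\sin\frac12(x_i-\zeta_a)$ equals $\prod_iz_i^{-\nu}\prod_{i,a}(1+z_iu_a)$ times a phase that depends only on $\zeta$. The $\tilde P_{\kappa'}(u)$ are orthogonal for the distribution of $\zeta$. Hence $\psi_0\psi_0R_\nu$ is the kernel of $\sum_\kappa w_\kappa|n\rangle\langle n|$, where $\kappa$ runs over partitions with at most $N$ rows and $2\nu$ columns, $n_i=\kappa_i-\nu$, and
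\begin{equation}
w_\kappa=\|P_\kappa\|^2\,\|\tilde P_{\kappa'}\|^2=\prod_{(i,l)\in\kappa}\frac{\lambda N+c}{\lambda N+c+1-\lambda}\cdot\frac{2\nu-c}{2\nu-c+\lambda-1}.
\label{weights}
\end{equation}
The hook products, which couple different rows, have canceled. The factor of a box in row $i$ is $f_K(k+1)/f_K(k)$, where $k$ is the value of $k_i$ before the box is added. The restriction on $\kappa$ says that all $|k_i|\le K$. This proves Eq.~(\ref{GGE}).

If the same expansion is applied to all $2N$ variables at once, the phase is $\prod_au_a^{-N}$ and a single term survives the average. We recover the known representation of a rectangular Jack polynomial as a Selberg average~\cite{rect},
\begin{equation}
R_\nu=P_{(\nu,\dots,\nu,-\nu,\dots,-\nu)}(e^{it_1},\dots,e^{it_{2N}}),
\label{rect}
\end{equation}
with each value repeated $N$ times. It will be needed below.

To bound the entropy, represent $\kappa$ by particles at the sites $\kappa_i+N-i+1$ of a chain of $\mathcal N=N+2\nu$ sites. Adding the box $(i,l)$ moves a particle from site $\ell=l+N-i$ to site $\ell+1$. In Eq.~(\ref{weights}), both entries of the first fraction are at least $\ell\min(1,\lambda)$, and both entries of the second are at least $(\mathcal N-\ell)\min(1,\lambda)$. The move therefore changes $\log w_\kappa$ by at most $\theta[1/\ell+1/(\mathcal N-\ell)]$, where $\theta=|\lambda-1|/\min(1,\lambda)$.

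Let $s=\lfloor\frac13\min(N,2\nu)\rfloor\ge1$, and start from a configuration of maximal weight. After discarding $s$ sites at each end of the chain, we can still select $s$ disjoint particle-hole pairs. Exchanging the members of a pair amounts to one move across each bond between them, so it changes $\log w_\kappa$ by at most $2\theta\mathcal N/s$. Summing over all subsets of the pairs, we get
\begin{equation}
-{\rm Tr}\,\varrho_\nu\log\varrho_\nu\ \ge\ \log\frac{\sum_\kappa w_\kappa}{\max_\kappa w_\kappa}\ \ge\ s\log\big(1+e^{-2\theta\mathcal N/s}\big).
\end{equation}
This is extensive in the stated limit, and (I) is proved.

We turn to (II). A kernel of the form (\ref{span}) is fully symmetric and so obeys Eq.~(\ref{Neumann}). For the converse we treat the $N$ coordinates $x$ and the $N$ coordinates $y$ as a single system of $2N$ particles. Define
\begin{equation}
\D_a=\partial_a^2+\sum_{b\ne a}\gamma_{ab}\,(\partial_a-\partial_b),\qquad a=1,\dots,2N,
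\end{equation}
where $\gamma_{ab}=\gamma(t_a-t_b)$, and similarly $M_{ab}=M(t_a-t_b)$. These operators appear in the level-two null-vector equations of conformal field theory. They satisfy the relation known from the theory of commuting Schramm-Loewner evolutions~\cite{Dubedat},
\begin{equation}
[\D_a,\D_b]=M_{ab}\,(\D_a-\D_b).
\label{comm}
\end{equation}
To check it, write $\D_a=\partial_a^2+v_a$. Direct differentiation gives $[\partial_a^2,v_b]+[v_a,\partial_b^2]=M_{ab}(\partial_a^2-\partial_b^2)$. The remaining equality of vector fields, $[v_a,v_b]=M_{ab}(v_a-v_b)$, can be tested on each coordinate. It then reduces to $\gamma'_{ae}(\gamma_{ab}+\gamma_{be})=\gamma'_{ab}(\gamma_{be}-\gamma_{ae})$ for distinct $a,b,e$, which follows from the addition formula for the cotangent.

Let $\Lc_x=-\psi_0^{-1}H\psi_0=\sum_i\partial_{x_i}^2+2\sum_{i<k}\gamma(x_{ik})(\partial_{x_i}-\partial_{x_k})$. Let $\epsilon_a=1$ for the $x$ variables and $\epsilon_a=-1$ for the $y$ variables. In $\sum_a\epsilon_a\D_a$ the terms that couple $x$ to $y$ cancel, so stationarity reads
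\begin{equation}
\E R=0,\qquad \E\equiv\Lc_x-\Lc_y=\sum_a\epsilon_a\D_a .
\end{equation}
By Eq.~(\ref{Neumann}) and the symmetry of $R$ within each group of variables, $(\partial_a-\partial_b)R$ vanishes at $t_a=t_b$ for every pair. The functions $S_a=\D_aR$ are therefore analytic on the whole torus. By Eq.~(\ref{comm}) they satisfy the closed system
\begin{equation}
\E S_a=\sum_{b\ne a}\epsilon_bM_{ab}\,(S_b-S_a).
\label{system}
\end{equation}
The heart of the proof is to show that this system forces all the $S_a$ to coincide.

For this purpose we put $x_i=X_i+\delta_i$ and $y_i=X_i-\delta_i$, with the $X_i$ distinct, and expand in powers of $\delta$. The Taylor coefficients of a function analytic on the torus are bounded in $X$. We write $F^{(p)}$ for the part of $F$ of total degree $p$ in $\delta$. The operator $\E$ is the sum of
\begin{equation}
\E_-=\sum_i\nabla_i\,\partial_{\delta_i},\qquad \nabla_i=\psi_0(X)^{-2}\,\partial_{X_i}\,\psi_0(X)^2,
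\end{equation}
which lowers the degree by one, and of terms that raise the degree. Call a monomial \emph{linear in} $\delta_i$ if the exponent of $\delta_i$ in it is exactly one. We will use the following fact repeatedly.

\medskip\noindent
\textbf{(A)} \emph{Let $F$ be a polynomial in $\delta$ with bounded smooth coefficients and $\E_-F=0$. If $F$ has no monomial linear in $\delta_i$, then $F$ does not depend on $\delta_i$.}

\medskip\noindent
Indeed, write $F=\sum_q\delta_i^qF_q$. Then $(q+1)\nabla_iF_{q+1}=-\sum_{k\ne i}\nabla_k\partial_{\delta_k}F_q$. If $F_q=0$, the function $\psi_0^2F_{q+1}$ is independent of $X_i$. It tends to zero when $X_i$ approaches a neighboring particle, so $F_{q+1}=0$. Induction from $F_1=0$ gives (A).

Applying (A) to the lowest nonvanishing Taylor term yields a uniqueness statement.

\medskip\noindent
\textbf{(B)} \emph{An analytic solution of $\E F=0$ on the torus is zero if it vanishes at $\delta=0$ and has no monomial linear in any $\delta_i$.}

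\medskip\noindent
By Eq.~(\ref{Neumann}), $R$ has no linear monomials. Thus (B) applies to $R(x,y)-R(y,x)$, and $R$ is even under $\delta\to-\delta$.

Now set $U_i=S_{x_i}-S_{y_i}$, $V_i=S_{x_i}+S_{y_i}$ and $W_{ik}=V_i-V_k$. Since $R$ is even, so are the $W_{ik}$. Taking differences and sums in Eq.~(\ref{system}), we obtain
\begin{align}
\E U_i&=\sum_{k\ne i}\big[2\delta_i\delta_kM''(X_i-X_k)+O(\delta^4)\big]W_{ik}+\sum_kO(\delta)\,U_k ,\label{U}\\
\E V_i&=2M(2\delta_i)\,U_i+\sum_{k\ne i}O(\delta)\,W_{ik}+\sum_kO(1)\,U_k ,\label{V}
\end{align}
where the unspecified coefficients are analytic near $\delta=0$. The left-hand side of Eq.~(\ref{V}) is analytic there while $M$ has a double pole, so $U_i$ is divisible by $\delta_i^2$. Further, for $k\ne i$ the operators $\D_{x_k}$ and $\D_{y_k}$ are even under $\delta_i\to-\delta_i$ and never lower the exponent of $\delta_i$. They cannot create a monomial linear in $\delta_i$. It follows that $U_k$ has no linear monomial at all, and that $V_k$ has none linear in $\delta_i$ for $i\ne k$.

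Let $q$ be the lowest degree present in any $U_i$, and $p$ the lowest degree present in any $W_{ik}$, with the value $\infty$ if these functions all vanish. Suppose that $q$ is finite and $q<p+3$. The right-hand side of Eq.~(\ref{U}) then has no term of degree $q-1$, so $\E_-U_i^{(q)}=0$. By (A), $U_i^{(q)}$ is independent of $\delta_i$. Being divisible by $\delta_i^2$, it is zero for every $i$, which is a contradiction. Hence $q\ge p+3$, and it remains to exclude a finite $p$. Such a $p$ is even, and there are two cases.

If $p=0$, then $q\ge3$. The only cubic monomial allowed in $U_i$ is $\delta_i^3$, so the quadratic part of $\E U_i$ is a multiple of $\delta_i^2$. The coefficient of $\delta_i\delta_k$ in Eq.~(\ref{U}) gives $M''(X_i-X_k)W_{ik}^{(0)}=0$. Since $M''<0$ everywhere, all $W_{ik}^{(0)}$ vanish, contrary to the definition of $p$.

If $p\ge2$, the right-hand side of Eq.~(\ref{V}) starts at degree $p+1$ or higher, so $\E_-W_{ik}^{(p)}=0$. By (A), $W_{ik}^{(p)}$ depends only on $\delta_i$ and $\delta_k$. As $N\ge3$, there is a third index $l$, and $W_{ik}=W_{il}+W_{lk}$. Setting $\delta_l=0$ shows that $W^{(p)}_{ik}$ contains only the monomials $\delta_i^p$ and $\delta_k^p$. Neither is linear, so a second use of (A) gives $W_{ik}^{(p)}=0$. This is again a contradiction.

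Thus $p=q=\infty$, and by analyticity
\begin{equation}
\D_aR=\D_bR\qquad\text{for all }a,b.
\label{BPZ}
\end{equation}
These equations, and the vanishing of $(\partial_a-\partial_b)R$ at $t_a=t_b$, are invariant under all permutations of the $2N$ variables. Let $R^*$ be obtained from $R$ by exchanging $x_1$ and $y_1$. Then $\E R^*=0$, and $R-R^*$ meets the conditions of (B). So $R=R^*$, and $R$ is symmetric in all $2N$ variables.

The next step is to solve Eq.~(\ref{BPZ}). Let $\mathcal K$ be the space of its symmetric analytic solutions. The operator $\Lc=\sum_a\D_a$ is the analog of $\Lc_x$ for $2N$ particles. It maps $\mathcal K$ into itself, because for $F\in\mathcal K$ Eq.~(\ref{comm}) gives
\[
\D_a\Lc F=2N\D_a\D_bF=2N\D_b\D_aF=\D_b\Lc F .
\]
Decompose $R=\sum_ER_{[E]}$ with $-\Lc R_{[E]}=ER_{[E]}$. Each component is a finite combination of Jack polynomials in $2N$ variables. The Fourier series of $R$, truncated at degree $d$, has an exponentially small error and involves only eigenvalues $E\le C d^2$. Hence $\|R_{[E]}\|=O(e^{-\epsilon\sqrt E})$ for some $\epsilon>0$, and by Eq.~(\ref{sup}) the decomposition converges uniformly.

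Each component lies in $\mathcal K$. To see this, take a test function $\chi$ supported away from coinciding points and put $\eta_E=\int\chi\,(\D_a-\D_b)R_{[E]}\,dt$. Integration by parts gives $\eta_E=O(e^{-\epsilon\sqrt E})$. Since $\Lc^lR\in\mathcal K$, we have $\sum_EE^l\eta_E=0$ for all $l\ge0$. The function $\sum_E\eta_E\cos(\tau\sqrt E)$ is analytic in a strip around the real $\tau$ axis and has zero Taylor series at the origin. It vanishes identically, so every $\eta_E$ is zero.

By translation invariance, $R_{[E]}$ is a Laurent polynomial of total degree zero in $z_a=e^{it_a}$. Consider any nonzero polynomial of this kind in $\mathcal K$, and let $z^\alpha$, with $\alpha_1\ge\dots\ge\alpha_{2N}$, be its lexicographically highest monomial. Expanding $\gamma_{ab}=\frac{i\lambda}2(z_a+z_b)/(z_a-z_b)$ for $|z_1|\gg|z_2|\gg\cdots$, we see that $\D_a$ multiplies the coefficient of $z^\alpha$ by $-g(\alpha_a)$, where
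\begin{equation}
g(u)=u^2+\frac\lambda2\sum_b|u-\alpha_b| .
\end{equation}
Equation~(\ref{BPZ}) requires all $g(\alpha_a)$ to be equal. As $g$ is strictly convex, $\alpha$ takes at most two values. If it takes one, then $\alpha=0$. Otherwise let the values be $u>v$, with multiplicities $N+\sigma$ and $N-\sigma$. The equality $g(u)=g(v)$ gives $u+v=\lambda\sigma$, so the total degree is $\sigma(\lambda N+u-v)$. It vanishes only for $\sigma=0$, and then $v=-u$.

In either case $z^\alpha$ is the leading monomial of one of the polynomials (\ref{rect}). These belong to $\mathcal K$, because Eq.~(\ref{BPZ}) applies to $\varrho_\nu$ by (I). Subtracting them successively, we find that $R_{[E]}$ is a combination of the $R_\nu$. The $R_\nu$ are themselves eigenfunctions of $-\Lc$, with the distinct eigenvalues $2N\nu(\nu+\lambda N)$, and Eq.~(\ref{span}) follows. The $c_\nu$ are real because $\varrho$ is Hermitian. They decay exponentially because $c_\nu\|R_\nu\|$ does, while $1\le\sup|R_\nu|\le C(1+\nu)^C\|R_\nu\|$.

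It remains to identify the generalized Gibbs states among the combinations (\ref{span}). Let $\omega(a,b)$ be the weight of the eigenstate $n=(a,0,\dots,0,-b)$, with $a,b\ge0$, and put $\mu=\lambda(N-1)$. By Eq.~(\ref{GGE}),
\[
\omega(a,b)=\sum_\nu\tilde c_\nu\,\varphi_\nu(a)\varphi_\nu(b),\qquad
\varphi_\nu(a)=\frac{\Gamma(\nu+a+\lambda N)\,\Gamma(\nu-a+\lambda)}{\Gamma(\nu+a+\mu+1)\,\Gamma(\nu-a+1)} ,
\]
with $\varphi_\nu(a)=0$ for $a>\nu$. Here $\tilde c_\nu$ is $c_\nu$ times a positive factor of at most polynomial growth. The connection formula for Gegenbauer polynomials [Ref.~\cite{DLMF}, Eq.~18.18.16] states that $\sum_a(\mu+2a)\varphi_\nu(a)C^{(\mu)}_{2a}=A\,C^{(\lambda N)}_{2\nu}$, where $A>0$ does not depend on $\nu$. Therefore
\begin{equation}
\sum_{a,b}(\mu+2a)(\mu+2b)\,\omega(a,b)\,C^{(\mu)}_{2a}(u)\,C^{(\mu)}_{2b}(v)=A^2\sum_\nu\tilde c_\nu\,C^{(\lambda N)}_{2\nu}(u)\,C^{(\lambda N)}_{2\nu}(v),
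\end{equation}
with absolute and uniform convergence on $[-1,1]^2$. For weights of product form, the left-hand side is a kernel of rank at most one. By orthogonality, the rank of the right-hand side is the number of nonzero $c_\nu$. Hence $\varrho=\varrho_\nu$ for a single $\nu$. A thermal state is a regular generalized Gibbs state of infinite rank, so it is none of these. This completes the proof of (II).

We have not shown that the distinct-point formulas (\ref{TSA}) alone imply Eq.~(\ref{span}). Their lowest member does, however, give a lower bound that explains why the states of (I) must be spread over many momenta. Let $N\ge2$, and let $\varrho$ be a regular mixture of the $|n\rangle$ that obeys Eq.~(\ref{TSA}) only for $l=2$. Then
\begin{equation}
\langle\Pi^2\rangle=\frac12\langle H\rangle+\frac12\Big\langle\sum_in_i^2\Big\rangle\ \ge\ \frac12\langle H\rangle .
\label{bound}
\end{equation}
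To prove it, note that $\langle j(r)j(r')\rangle-M(r-r')\langle\rho(r)\rho(r')\rangle$ is the integral of $-N(N-1)\psi_0^2\,\partial_{\delta_1}\partial_{\delta_2}R|_{\delta=0}$ over $X_3,\dots,X_N$, at $X_1=r$ and $X_2=r'$. Integrating also over $r$ and $r'$, we get
\[
\int\psi_0^2\,\Big[\Big(\sum_i\partial_{\delta_i}\Big)^2-\sum_i\partial_{\delta_i}^2\Big]R\,\Big|_{\delta=0}dX=0 .
\]
For $R=F(x)\overline{F(y)}$ with $F=P_n/\|P_n\|$, the first operator contributes $-4\Pi_n^2$. The second contributes $2\int\psi_0^2\big(\sum_i|\partial_iF|^2-{\rm Re}\,\bar F\sum_i\partial_i^2F\big)=2E_n+2\sum_in_i^2$. The last step uses that $\sum_i\partial_i^2P_n+(\sum_in_i^2)P_n$ contains only lower monomials. Averaging over $n$ gives Eq.~(\ref{bound}).

In particular, no excited mixture of this kind with zero total momentum obeys the two-point relation. For a single eigenstate, Eq.~(\ref{bound}) reads $2\Pi_n^2-2\sum_in_i^2=\lambda\sum_{i<k}(n_i-n_k)$. If $\lambda$ is irrational, both sides must vanish, which leaves only $n=0$. Table~\ref{table} collects these conclusions.

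We add an explicit illustration. At $\lambda=2$ the particle positions in $\varrho_\nu$ are distributed as the doubly charged species of a log-gas with charges $1$ and $2$, which was solved by Forrester [Ref.~\cite{Forrester}, Sec.~6.7] and by Shum and Sinclair~\cite{ShumSinclair}. Mix the states $\varrho_\nu$ over $N$ at fixed $N+\nu$, with the fugacity weights of Ref.~\cite{ShumSinclair}; the mapping is linear in the state and survives. Theorems 3.1 and 3.2 of that work give the density correlators in the thermodynamic limit as Pfaffians. Restoring the mass, we obtain from (I)
\begin{equation}
\langle j(r)j(0)\rangle=-\frac1{m^2r^2}\Big[s(0)^2-s(r)^2+s'(r)\int_0^rs(r')\,dr'\Big],\qquad
s(r)=\int_0^{k_0}\frac{dk}{2\pi}\,\frac{k^2\cos kr}{k^2+b^2} .
\end{equation}
Here $k_0$ is fixed by the total charge density and $b$ by the fugacity. The ground state corresponds to $b=0$, and $b>0$ describes an excited stationary state of the interacting gas.

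To conclude, the current-density mapping is not peculiar to the ground state. At every positive coupling it holds to all orders in a family of generalized Gibbs states with extensive entropy. For three or more particles, stationarity and the local mapping force a regular translation-invariant kernel to be symmetric in all its $2N$ arguments, and the family then spans every solution.

\begin{table}[h]
\begin{tabular}{ll}
State of the CSM & Current-density mapping\\
\hline\hline
Ground state $\varrho_0$ & holds~\cite{TSA}\\
$\varrho_\nu$, any $\nu\ge1$ & local mapping holds\\
Any other generalized Gibbs state, including $T>0$ & local mapping fails\\
Stationary and translation invariant & local mapping holds exactly when $R=\sum_\nu c_\nu R_\nu$\\
Excited eigenstate $|n\rangle$, $\lambda$ irrational & two-point relation fails\\
\hline\hline
\end{tabular}
\caption{Validity of the mapping among regular states of $N\ge3$ particles.}
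\label{table}
\end{table}

\end{document}
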